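# Limit theorems and inequalities for locally dependent variables in terms of the true variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a sum, with variance $\sigma^2$, of random variables bounded by 1 that have a dependency graph with degrees less than $D$. We prove that the cumulants of $S$ satisfy $|\kappa_r(S)|\le \frac12 r!\,(CK)^{r-2}\sigma^2$. Here $C$ is absolute, and $K$ is the smaller of $D\log(eD)$ and the largest size of a ball of radius 3. Neither the number of terms nor their individual variances enter. This yields a Berry–Esseen bound of order $K/\sigma$ and Bernstein's inequality with the true variance. For unbounded variables and bounded degrees it shows that Lindeberg's condition alone implies asymptotic normality. The order of $K$ is optimal in terms of the balls of radius 3, and optimal up to the logarithm in terms of $D$. For identically and continuously distributed variables, under a variance bound for intervals, we derive a local fluctuation inequality for the empirical process. Weak convergence follows when, in addition, the covariances converge and $K$ does not grow too fast.

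*AMS 2020 subject classifications:* primary 60F05, 60E15; secondary 60F17, 62G30.

*Key words and phrases:* local dependence, dependency graph, cumulants, Lindeberg condition, Bernstein inequality, empirical process.

## 1 Introduction

A finite family $\{X_i,\ i\in V\}$ of real random variables is locally dependent with *dependency graph* $G$ if $G$ is a graph on $V$ such that

$$\{X_i,\ i\in A\}\ \text{ and }\ \{X_i,\ i\in B\}\ \text{ are independent whenever } d(A,B)\ge 2, \tag{1.1}$$

where $d$ is the graph distance. Let $D$ and $D_3$ be integers that bound the numbers of vertices in the balls of radius 1 and 3, respectively. We may take $D\le D_3\le D^3$, and we put

$$K:=\min\{D_3,\ D\log(eD)\}. \tag{1.2}$$

For an $(m-1)$-dependent time series we can take $D=2m-1$ and $D_3=6m-5$, so that $K$ is of order $m$.

Write $N=|V|$, $S=\sum_i X_i$ and $\sigma^2=\mathbf{Var}\,S$. Always $\sigma^2\le D\sum_i\mathbf{Var}\,X_i$, but $\sigma^2$ can be arbitrarily small in comparison with this bound. Einmahl & Ruymgaart (1998) met this difficulty for time series. Their central limit theorem permits a variance of smaller order than the worst case. Their exponential inequality uses the worst case, and in their Remark 2.2 they leave open whether the empirical process is tight when the two orders differ. Behind this remark lies a general question. Do locally dependent variables behave like independent ones, once the *true* standard deviation is large compared with the contribution of a single neighborhood?

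For general graphs the available results do not answer this question even for a single sum. Suppose that $|X_i|\le1$. Stein's method gives a Berry–Esseen bound of order $ND^2/\sigma^3$ (Rinott (1994)). Related bounds, in terms of sums of moments of the individual variables, are due to Baldi & Rinott (1989), Chen & Shao (2004) and, recently, Cai, Shao & Zhang (2026) and Janisch (2026). The coloring method of Hoeffding (1963) and Janson (2004) gives Bernstein's inequality with $\sum_i\mathbf{Var}\,X_i$ times the fractional chromatic number in place of $\sigma^2$. Janson (1988) proved asymptotic normality when $(N/D)^{1/k}D/\sigma\to0$ for some fixed $k$. His cumulant estimate was sharpened by Féray, Méliot & Nikeghbali (2016) to

$$|\kappa_r(S)|\le 2^{r-1}r^{r-2}ND^{r-1}. \tag{1.3}$$

Combined with the quantitative Marcinkiewicz theorems of Michelen & Sahasrabudhe (2019) and Dinh, Ghosh, Tran & Tran (2021), this leads to the rate $D(\log N)/\sigma$. The number of terms cannot be eliminated by that route. Indeed, $\log N$ times a Poisson(1) variable has cumulants $(\log N)^r\le N\,r!$ and diverging variance, but is not asymptotically normal.

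For $m$-dependent sequences, Janson (2021) obtained a central limit theorem without any condition linking $\sigma^2$ to $N$ or to $\sum_i\mathbf{Var}\,X_i$. His martingale proof uses the ordering of the line. To our knowledge no such theorem was available for general graphs, even when both the degrees and the variables are bounded.

In this paper we answer the question for every dependency graph. The main result (Section 2) is that, for $|X_i|\le 1$,

$$|\kappa_r(S)|\le \tfrac12\,r!\,(CK)^{r-2}\sigma^2,\qquad r\ge2.$$

The key observation is that the conditional variance of $S$, given the variables in several well separated sets, is an *additive* function of these sets. Since it is also nonnegative, the sets together can influence it by no more than $\sigma^2$. This replaces the factor $N$ in (1.3).

A Berry–Esseen bound and a Lindeberg theorem follow in Section 3. Section 4 contains inequalities of Bernstein and Rosenthal type, and a local fluctuation inequality. Weak convergence of the empirical process is treated in Section 5, and Section 6 has some examples.

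Throughout, $C$ denotes an absolute constant that may change from line to line. We use without comment that a dependency graph for $\{X_i\}$ is also one for $\{g_i(X_i)\}$. We also use that $V$ can be split into $D$ color classes, each consisting of independent variables.

## 2 A cumulant inequality

**Theorem 2.1.** *Assume (1.1) and $|X_i|\le M$ for all $i\in V$. Then, with $B:=10^4KM$,*

$$|\kappa_r(S)|\le \tfrac12\,r!\,B^{r-2}\sigma^2,\qquad r\ge 2. \tag{2.1}$$

The proof needs four lemmas. In the rest of this section we assume, as we may, that $M=1$ and $\sigma>0$. For $A\subset V$ let $\mathcal F_A$ be the $\sigma$-field generated by $\{X_i,\ i\in A\}$, and set

$$m_A:=\mathbf E(S\mid\mathcal F_A)-\mathbf ES,\qquad v_A:=\mathbf{Var}(S\mid \mathcal F_A),\qquad w(A):=\sigma^2-\operatorname{ess\,inf}v_A .$$

Thus $w(A)$ is the largest reduction of the variance that an observation of the variables in $A$ can produce. Since $\sigma^2=\mathbf Em_A^2+\mathbf Ev_A$, we have

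$$w(A)=\mathbf Em_A^2+\mathbf E\,(v_A-\operatorname{ess\,inf}v_A), \tag{2.2}$$

where both integrands are nonnegative.

**Lemma 2.1.** *If $A_1,\dots,A_k\subset V$ have mutual distances at least 4, then*

$$\sum_{l=1}^k w(A_l)\le\sigma^2. \tag{2.3}$$

**Proof.** Let $A=A_1\cup\dots\cup A_k$. We claim that, for all $i,j\in V$,

$$\mathbf{Cov}(X_i,X_j\mid\mathcal F_A)-\mathbf{Cov}(X_i,X_j)=\sum_{l=1}^k\big\{\mathbf{Cov}(X_i,X_j\mid\mathcal F_{A_l})-\mathbf{Cov}(X_i,X_j)\big\}. \tag{2.4}$$

Say that a vertex touches $A_l$ if its distance to $A_l$ is at most 1. No vertex touches two of the sets, so there are two cases.

In the first case there is an $l$ such that neither $i$ nor $j$ touches any set other than $A_l$. The variables indexed by $\{i,j\}\cup A_l$ are then independent of those indexed by $A\setminus A_l$. Hence the conditional law of $(X_i,X_j)$ given $\mathcal F_A$ equals that given $\mathcal F_{A_l}$. Conditioning on any one of the other sets has no effect. This gives (2.4).

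In the second case $i$ touches $A_l$ and $j$ touches $A_{l'}$, with $l\ne l'$. The sets $\{i\}\cup A_l$, $\{j\}\cup A_{l'}$ and the remaining $A_h$ then have mutual distances at least 2. They therefore index mutually independent families, and every covariance in (2.4) vanishes.

Summing (2.4) over $i$ and $j$ we obtain

$$0\le v_A=\sigma^2+\sum_{l=1}^k(v_{A_l}-\sigma^2)\quad\text{a.s.}$$

The variables $v_{A_l}$ are independent, so the essential infimum of their sum is the sum of their essential infima. This proves (2.3). ∎

For a graph $H$, let $t(H)$ be the number of its spanning trees and $f(H)$ the number of its spanning forests, that is, of acyclic sets of edges. We use the following inequality of Féray, Méliot & Nikeghbali (2016, Chapter 9), from which they derive (1.3). If $Y_1,\dots,Y_r$ have dependency graph $H$ and $|Y_k|\le1$, their joint cumulant satisfies

$$|\kappa(Y_1,\dots,Y_r)|\le 2^{r-1}t(H). \tag{2.5}$$

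In particular it vanishes if $H$ is disconnected.

For a tuple $\mathbf i=(i_1,\dots,i_j)\in V^j$, let $H(\mathbf i)$ be the graph on $\{1,\dots,j\}$ in which $k\neq l$ are joined when $d(i_k,i_l)\le1$. It is a dependency graph for $X_{i_1},\dots,X_{i_j}$. We write $w(\mathbf i):=w(\{i_1,\dots,i_j\})$.

**Lemma 2.2.** *For $j\ge1$ and $\mathbf i\in V^j$,*

$$|\kappa(S,S,X_{i_1},\dots,X_{i_j})|\le 4^j f(H(\mathbf i))\,w(\mathbf i). \tag{2.6}$$

**Proof.** Write $Y_k=X_{i_k}$, $H=H(\mathbf i)$, $A=\{i_1,\dots,i_j\}$ and $J=\{1,\dots,j\}$. For $\theta\in\mathbb R^j$ consider the probability density

$$L_\theta:=\exp\big(\theta\cdot Y-\log\mathbf Ee^{\theta\cdot Y}\big).$$

For $U\subset J$ let $W_U$ be the derivative of $L_\theta$ at $\theta=0$, taken once with respect to each $\theta_k$, $k\in U$. By the chain rule

$$W_U=\sum_{\pi}\prod_{P\in\pi}c_P,$$

where $\pi$ runs through the partitions of $U$. Here $c_{\{k\}}=Y_k-\mathbf EY_k$, and $c_P=-\kappa(Y_k,\ k\in P)$ for $|P|\ge2$. By (2.5), $|c_P|\le2^{|P|}t(H[P])$, where $H[P]$ is the induced subgraph. A partition together with a spanning tree of each block is the same thing as a spanning forest. Therefore

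$$|W_U|\le 2^{|U|}f(H[U]). \tag{2.7}$$

The cumulant in (2.6) is the derivative $\partial^j/\partial\theta_1\cdots\partial\theta_j$, at 0, of the variance of $S$ under $L_\theta\,d\mathbf P$. As $L_\theta$ is $\mathcal F_A$-measurable, that variance equals

$$\mathbf E\{L_\theta(v_A+m_A^2)\}-\{\mathbf E(L_\theta m_A)\}^2 .$$

Now $\mathbf EW_J=0$, because $\mathbf EL_\theta\equiv1$. Also $\mathbf Em_A=0$. The cumulant is consequently equal to

$$\mathbf E\{W_J\,(v_A-\operatorname{ess\,inf}v_A+m_A^2)\}-\sum_{\emptyset\ne U\subsetneq J}\mathbf E(W_Um_A)\,\mathbf E(W_{J\setminus U}\,m_A).$$

We have $f(H[U])f(H[J\setminus U])\le f(H)$ and $(\mathbf E|m_A|)^2\le w(A)$. By (2.2) and (2.7), each of these $2^j-1$ terms is at most $2^jf(H)w(A)$ in absolute value. ∎

**Lemma 2.3.** *For $j\ge1$ we have*

$$|\kappa_{j+2}(S)|\le\tfrac12\,j!\,(22D_3)^j\sigma^2, \tag{2.8}$$

$$|\kappa_{j+2}(S)|\le 17D^4\,j!\,(44D)^j\sigma^2. \tag{2.9}$$

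**Proof.** Call $\mathbf i\in V^j$ admissible if $H(a,b,i_1,\dots,i_j)$ is connected for some $a,b\in V$. For any other tuple the cumulant in (2.6) vanishes, as we see by expanding both copies of $S$. Put $\mu(\mathbf i):=f(H(\mathbf i))$. Multilinearity and Lemma 2.2 give

$$|\kappa_{j+2}(S)|\le4^j\sum_{\mathbf i\text{ admissible}}\mu(\mathbf i)\,w(\mathbf i). \tag{2.10}$$

Define

$$Q_j:=\max_{v\in V}\ \sum_{\mathbf i\text{ admissible, containing }v}\mu(\mathbf i).$$

Say that two admissible tuples conflict if their vertex sets are at distance at most 3. At most $jD_3$ vertices lie within distance 3 of a given tuple. The tuples that conflict with it, itself included, thus have total $\mu$-weight at most $jD_3Q_j$.

We now use the random selection familiar from the Caro–Wei bound on independent sets. Give the admissible tuples independent exponential clocks with rates $\mu(\mathbf i)$. Select a tuple if its clock is the first to ring among those with which it conflicts. Then $\mathbf i$ is selected with probability at least $\mu(\mathbf i)/(jD_3Q_j)$. No two selected tuples conflict, so by Lemma 2.1 their values of $w$ add up to at most $\sigma^2$. Taking expectations and using (2.10), we find

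$$|\kappa_{j+2}(S)|\le4^j\,jD_3Q_j\,\sigma^2. \tag{2.11}$$

It remains to estimate $Q_j$, which we do in two ways.

Let $H_3(\mathbf i)$ be the graph on $\{1,\dots,j\}$ in which $k\ne l$ are joined when $d(i_k,i_l)\le3$. If $\mathbf i$ is admissible then $H_3(\mathbf i)$ is connected, since a simple path in $H(a,b,\mathbf i)$ visits each of the two extra vertices at most once. Every spanning forest of $H(\mathbf i)$ is then contained in a spanning tree of $H_3(\mathbf i)$, so that $\mu(\mathbf i)\le2^{j-1}t(H_3(\mathbf i))$. There are $j$ possible positions for $v$ and $j^{j-2}$ trees on $\{1,\dots,j\}$. Given both, there are at most $D_3^{j-1}$ ways to choose the other entries along the tree. Hence

$$Q_j\le(2jD_3)^{j-1}.$$

Now (2.11) gives $|\kappa_{j+2}(S)|\le\frac12(8jD_3)^j\sigma^2$, and (2.8) follows from $j^j\le e^jj!$.

Alternatively, $\mu(\mathbf i)\le2^{j+1}t(H(a,b,\mathbf i))$ whenever this last graph is connected. Summing over $a$ and $b$ as well, and counting trees on $j+2$ vertices in the same manner, we obtain

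$$Q_j\le j\,2^{j+1}(j+2)^jD^{j+1}.$$

Since $D_3\le D^3$, (2.11) yields $|\kappa_{j+2}(S)|\le2j^2\,8^j(j+2)^jD^{j+4}\sigma^2$. Finally $j^2\le\frac98\,2^j$ and $(j+2)^j\le e^{j+2}j!$, which gives (2.9). ∎

The factor $D^4$ in (2.9) does not depend on $j$. The next lemma turns such a factor into a logarithm. Its reflection argument is adapted from Michelen & Sahasrabudhe (2019), and its last step is the Dieudonné–Rogosinski inequality for typically real functions.

**Lemma 2.4.** *Let $Z$ be a bounded random variable with variance $\sigma^2$. Suppose that $\psi(z)=\log\mathbf Ee^{zZ}$ is analytic in a neighborhood of the disc $|z|\le R$, and that $|\psi''|\le\Lambda\sigma^2$ on this disc, where $\Lambda\ge1$. Then*

$$|\kappa_r(Z)|\le2\,r!\,\Big(\frac{4\log(4\Lambda)}{R}\Big)^{r-2}\sigma^2,\qquad r\ge3. \tag{2.12}$$

**Proof.** Replacing $Z$ by $RZ$, we may take $R=1$. Let

$$u(x,y):=\operatorname{Re}\psi(x+iy),\qquad h(x,y):=\operatorname{Im}\psi'(x+iy)=-\frac{\partial u}{\partial y}(x,y).$$

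Then $u(x,y)\le u(x,0)$, because $|\mathbf Ee^{(x+iy)Z}|\le\mathbf Ee^{xZ}$. Also $|h(x,y)|\le\Lambda\sigma^2|y|$, because $h(x,0)=0$.

Put $b_0:=1/\{4\log(4\Lambda)\}<\frac14$ and fix $0<b\le b_0$. On the rectangle $|x|\le\frac12$, $0\le y\le b$, consider the harmonic functions

$$p(x,y):=u(x,y)-u(x,2b-y)=\int_y^{2b-y}h(x,s)\,ds,$$

$$q(x,y):=4b^2\Lambda\sigma^2\,\sin\Big(\frac{b-y}{b}\Big)\frac{\cosh(x/b)}{\cosh(1/(2b))}.$$

Both are nonnegative on the horizontal sides. On the vertical sides $|p|\le2b(b-y)\Lambda\sigma^2\le q$, since $\sin s\ge s/2$ on $[0,1]$. By the maximum principle, $p+q\ge0$ on the whole rectangle. Divide by $b-y$ and let $y\uparrow b$. For $|x|\le\frac14$ this gives

$$h(x,b)\ge-2b\Lambda\sigma^2\frac{\cosh(x/b)}{\cosh(1/(2b))}\ge-4b\Lambda\sigma^2e^{-1/(4b)}\ge-\sigma^2b .$$

It follows that $g(z):=\psi'(z)+\sigma^2z$ has nonnegative imaginary part in the upper half of the disc $|z|\le b_0$. Its Taylor coefficients $a_n$ are real, with $a_1=2\sigma^2$ and $a_n=\kappa_{n+1}(Z)/n!$ for $n\ge2$. From

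$$a_nb_0^n=\frac2\pi\int_0^\pi\operatorname{Im}g(b_0e^{is})\,\sin ns\,ds,\qquad n\ge1,$$

and $|\sin ns|\le n\sin s$ on $[0,\pi]$, we conclude that $|a_n|\le na_1b_0^{1-n}$. Taking $n=r-1$ we arrive at (2.12). ∎

**Proof of Theorem 2.1.** The case $r=2$ is trivial. If $K=D_3$, then (2.1) follows from (2.8). Now let $K=D\log(eD)$.

By (2.9) the series $\psi(z)=\sum_{r\ge1}\kappa_r(S)z^r/r!$ converges for $|z|<1/(44D)$. By the identity theorem $e^{\psi(z)}=\mathbf Ee^{zS}$ there. For $|z|\le1/(88D)$,

$$|\psi''(z)|\le\sigma^2\Big(1+17D^4\sum_{j\ge1}2^{-j}\Big)\le18D^4\sigma^2 .$$

Lemma 2.4 now shows that, for $r\ge3$,

$$|\kappa_r(S)|\le2\,r!\,\{352D\log(72D^4)\}^{r-2}\sigma^2\le\tfrac12\,r!\,\{1408D\log(72D^4)\}^{r-2}\sigma^2 .$$

Since $\log(72D^4)\le5\log(eD)$, the proof is complete. ∎

**Remark 2.1.** Let $G$ be a disjoint union of complete graphs of size $D$. Let each of them carry $D$ copies of one Bernoulli$(\frac14)$ variable, independently of the others. Then $K=D_3=D$ and $\kappa_3(S)=\frac12D\sigma^2$. The order of $B$ is therefore optimal as a function of $D_3$, and optimal up to the factor $\log(eD)$ as a function of $D$. We do not know whether this logarithm is needed for general graphs.

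## 3 A central limit theorem

The passage from cumulant bounds to normal approximation is classical; see Saulis & Statulevičius (1991). Let $\Phi$ be the standard normal c.d.f.

**Theorem 3.1.** *Assume (1.1), $|X_i|\le M$ for all $i\in V$, and $\sigma>0$. Then*

$$\sup_{x\in\mathbb R}\Big|\mathbf P\Big\{\frac{S-\mathbf ES}{\sigma}\le x\Big\}-\Phi(x)\Big|\le\frac{CKM}{\sigma}. \tag{3.1}$$

**Proof.** Let $\varphi$ be the characteristic function of $(S-\mathbf ES)/\sigma$. For $|t|\le\sigma/(4B)$, Theorem 2.1 gives $\varphi(t)=\exp\{-t^2/2+\rho(t)\}$, with

$$|\rho(t)|\le\frac{t^2}{2}\sum_{r\ge3}\Big(\frac{B|t|}{\sigma}\Big)^{r-2}\le\frac{2B|t|^3}{3\sigma}\le\frac{t^2}{6}.$$

Hence $|\varphi(t)-e^{-t^2/2}|\le(B/\sigma)|t|^3e^{-t^2/3}$ in this range. Esseen's smoothing inequality, with cut-off $\sigma/(4B)$, yields (3.1). ∎

Next consider an array $\{X_{n,i},\ i\in V_n\}$ in which each row has a dependency graph. We attach the index $n$ to the quantities that belong to the $n$-th row.

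**Theorem 3.2.** *Let the $X_{n,i}$ be centered and square integrable, with $\sigma_n>0$. Assume that, for every $\varepsilon>0$,*

$$\frac{D_n}{\sigma_n^2}\sum_{i\in V_n}\mathbf E\,X_{n,i}^2\,1\Big\{|X_{n,i}|>\frac{\varepsilon\sigma_n}{K_n}\Big\}\to0,\quad\text{as }n\to\infty. \tag{3.2}$$

*Then $S_n/\sigma_n\Rightarrow\mathcal N(0,1)$. In particular, if the degrees are bounded, the classical Lindeberg condition suffices.*

**Proof.** Fix $\varepsilon>0$. Let $S_n'$ be the sum of the variables $X_{n,i}1\{|X_{n,i}|\le\varepsilon\sigma_n/K_n\}$, and let $S_n''=S_n-S_n'$. The variance of $S_n''$ is at most $D_n$ times the sum of the variances of its terms. By (3.2) it is $o(\sigma_n^2)$, and hence $\mathbf{Var}\,S_n'/\sigma_n^2\to1$.

Theorem 3.1 applies to $S_n'$ with $M=\varepsilon\sigma_n/K_n$. Since $S_n=(S_n'-\mathbf ES_n')+(S_n''-\mathbf ES_n'')$, we obtain

$$\limsup_{n\to\infty}\ \sup_x|\mathbf P\{S_n/\sigma_n\le x\}-\Phi(x)|\le C\varepsilon .$$

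Now let $\varepsilon\downarrow0$. ∎

**Remark 3.1.** For $m(n)$-dependent time series, both $D_n$ and $K_n$ are of order $m(n)$. Theorem 3.2 then reduces to Theorem 1.4 in Janson (2021), which contains the nondegenerate case of the central limit theorem of Einmahl & Ruymgaart (1998).

**Remark 3.2.** In the example of Remark 2.1 the sum takes its values in $D\mathbb Z$. The left side of (3.1) is then at least a constant times $D/\sigma$. Thus (3.1) is optimal in the same sense as (2.1).

## 4 Exponential, moment and local fluctuation inequalities

The results of this section concern a single family satisfying (1.1).

**Theorem 4.1.** *If $|X_i|\le M$ for all $i\in V$, then, with $B=10^4KM$,*

$$\mathbf P\{|S-\mathbf ES|\ge y\}\le2\exp\Big(-\frac{y^2}{2(\sigma^2+By)}\Big),\qquad y>0. \tag{4.1}$$

*If instead the $X_i$ only have finite moments of some order $p\ge2$, then*

$$\|S-\mathbf ES\|_p\le C\Big(\sqrt p\,\sigma+pK\,\big\|\max_{i\in V}|X_i|\big\|_p\Big). \tag{4.2}$$

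**Proof.** We may assume $\sigma>0$. By Theorem 2.1,

$$\log\mathbf Ee^{\pm t(S-\mathbf ES)}\le\frac{\sigma^2t^2}{2(1-Bt)},\qquad 0\le t<1/B.$$

Markov's inequality with $t=y/(\sigma^2+By)$ gives (4.1).

For (4.2), put $X^*=\max_i|X_i|$, $M=2\,\mathbf EX^*$ and $Y_i=|X_i|1\{|X_i|>M\}$. Consider one color class. Let $\nu$ be the number of nonzero $Y_i$ in this class, and let $\nu_i$ be the same count with $i$ left out.

Since $\mathbf P\{\nu=0\}\ge\frac12$, independence gives $\mathbf E\nu\le\log2$ and then $\mathbf Ee^\nu\le4$. Moreover, with sums over the class,

$$\mathbf E(X^*)^p\ge\sum_i\mathbf E\,Y_i^p1\{\nu_i=0\}\ge\tfrac12\sum_i\mathbf EY_i^p .$$

By Hölder's inequality and the independence of $Y_i$ and $\nu_i$,

$$\mathbf E\Big(\sum_iY_i\Big)^p\le\sum_i\mathbf EY_i^p\ \mathbf E(1+\nu_i)^{p-1}\le(Cp)^p\,\mathbf E(X^*)^p .$$

Adding up the $D$ classes, we see that $S'':=\sum_{i\in V}X_i1\{|X_i|>M\}$ satisfies $\|S''\|_p\le CpD\|X^*\|_p$. The same bound with $p=2$ shows that $S':=S-S''$ has standard deviation $\sigma'\le\sigma+CD\|X^*\|_2$. Integrating (4.1) for $S'$ gives

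$$\|S'-\mathbf ES'\|_p\le C(\sqrt p\,\sigma'+pKM).$$

As $D\le K$, (4.2) follows. ∎

We turn to the empirical process. Let $|V|=n$, and let the $X_i$ have a common continuous c.d.f. $F$. For an interval $I=(a,b]$, possibly unbounded, write $F\{I\}=F(b)-F(a)$ and

$$S\{I\}:=\sum_{i\in V}\big(1_I(X_i)-F\{I\}\big).$$

Given an interval $I_0$, let $\ell\in(0,D]$ be such that

$$\mathbf{Var}\,S\{I\}\le n\ell F\{I\}\quad\text{for all intervals } I\subset I_0. \tag{4.3}$$

The value $\ell=D$ is always possible. Our interest is in smaller values.

**Theorem 4.2.** *Under (4.3) we have, for all $x\ge1$,*

$$\mathbf P\Big\{\sup_{I\subset I_0}|S\{I\}|>C\Big(\sqrt{n\ell F\{I_0\}\,x}+K\Big(x+\log\frac D\ell\Big)\Big)\Big\}\le e^{-x}. \tag{4.4}$$

**Proof.** After applying $F$ we may assume that the $X_i$ are uniform on $(0,1)$ and that $I_0=(a,a+\gamma]$. It suffices to bound $S\{(a,t]\}$ for $t\in I_0$.

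Put $k_{-1}=0$ and $k_s=2^s(\lceil x\rceil+1)$ for $s\ge0$. Let $s^*$ be the first $s\ge0$ with $k_s\ge2\log_2(D/\ell)$, and write $k=k_{s^*}$. Then

$$\sum_{s=0}^{s^*}k_s\le2k\le C\Big(x+\log\frac D\ell\Big). \tag{4.5}$$

Let $\pi_s(t)$ be the largest point of the grid $a+\gamma2^{-k_s}\mathbb Z$ that does not exceed $t$, and let $\pi_{-1}(t)=a$. Since the grids are nested, at most $2^{k_s}$ nonempty intervals $I=(\pi_{s-1}(t),\pi_s(t)]$ occur. Each has length at most $\gamma2^{-k_{s-1}}$. By (4.1) and (4.3), each of them satisfies

$$|S\{I\}|\le C\Big(\sqrt{n\ell\gamma\,2^{-k_{s-1}}k_s}+Kk_s\Big), \tag{4.6}$$

except with probability $e^{-3k_s}$.

It remains to control the fluctuations inside the $2^k$ cells $J$ of the last grid. Here the worst-case variance is good enough, and we use color classes, as Einmahl & Ruymgaart (1998) do. For a class of $n_c$ variables, let $T_c$ be the supremum over $I\subset J$ of the absolute value of its contribution to $S\{I\}$. The local inequality for i.i.d. samples (Einmahl (1987), or Theorem 3.1 in Einmahl & Ruymgaart (1998) with $m=1$) gives, for $|J|\le\frac12$,

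$$\mathbf P\{T_c\ge y\}\le C\exp\Big(-\frac{y^2}{C(n_c|J|+y)}\Big),\qquad y>0.$$

Thus $\|T_c\|_k\le C(\sqrt{n_c|J|k}+k)$. We add these norms over the $D$ classes and apply Markov's inequality. Except with probability $e^{-3k}$,

$$\sup_{I\subset J}|S\{I\}|\le C\Big(\sqrt{nD\gamma\,2^{-k}k}+Dk\Big)\le C\big(\sqrt{n\ell\gamma}+Kk\big), \tag{4.7}$$

where we used $D2^{-k/2}\le\ell$.

The probability that one of the bounds (4.6) or (4.7) fails is at most $\sum_{s\ge0} e^{-2k_s}+e^{-2k}\le e^{-x}$. If none fails, we sum them along the chain that leads to $t$. The result then follows from (4.5) and $\sum_{s\ge0}(2^{-k_{s-1}}k_s)^{1/2}\le C\sqrt x$. ∎

**Remark 4.1.** As in the inequality of Einmahl & Ruymgaart (1998), no factor depending on the graph stands in front of the exponential. The Gaussian term, however, now contains $\ell$ rather than the size of a neighborhood.

## 5 Weak convergence of the empirical process

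Let $X_{n,1},\dots,X_{n,n}$ have a dependency graph with parameters $D_n$ and $K_n$. Let them have a common continuous c.d.f. $F_n$, and suppose that $F_n$ converges uniformly to a c.d.f. $F$. Assume that for some $\ell_n\in(0,D_n]$,

$$\mathbf{Var}\,S_n\{I\}\le n\ell_nF_n\{I\}\quad\text{for all intervals } I, \tag{5.1}$$

and define

$$\mathcal G_n(t):=\frac1{\sqrt{n\ell_n}}\sum_{i=1}^n\big(1\{X_{n,i}\le t\}-F_n(t)\big),\qquad t\in\mathbb R .$$

We further require that, as $n\to\infty$,

$$\mathbf E\,\mathcal G_n(s)\mathcal G_n(t)\to\Gamma(s,t),\qquad s,t\in\mathbb R, \tag{5.2}$$

$$\frac{K_n\log(eD_n/\ell_n)}{\sqrt{n\ell_n}}\to0. \tag{5.3}$$

**Theorem 5.1.** *Under these assumptions $\mathcal G_n$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with covariance function $\Gamma$ and continuous sample paths.*

**Proof.** A linear combination $\sum_v\lambda_v\mathcal G_n(t_v)$ is a sum of locally dependent variables bounded by $\sum_v|\lambda_v|/\sqrt{n\ell_n}$. Its variance converges, by (5.2). If the limit is positive, Theorem 3.1 and (5.3) give asymptotic normality. If the limit is zero, the combination tends to 0 in probability. The finite dimensional distributions therefore converge.

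For tightness, let $k\ge2$ and divide the line into intervals $J_1,\dots,J_k$ with $F\{J_h\}=1/k$. For large $n$ we have $F_n\{J_h\}\le2/k$ for all $h$. Apply Theorem 4.2 to each $J_h$, with $x=2\log k$. With probability at least $1-1/k$,

$$\max_h\sup_{I\subset J_h}\frac{|S_n\{I\}|}{\sqrt{n\ell_n}}\le C\sqrt{\frac{\log k}{k}}+\frac{CK_n\{\log k+\log(D_n/\ell_n)\}}{\sqrt{n\ell_n}} .$$

For fixed $k$ the last term tends to 0, by (5.3). Points $s,t$ with $|F(s)-F(t)|<1/k$ lie in the same or in adjacent intervals. Hence $\mathcal G_n$ is asymptotically equicontinuous for the totally bounded semimetric $|F(s)-F(t)|$. The theorem follows from van der Vaart & Wellner (1996, Section 1.5). ∎

**Remark 5.1.** For $(m-1)$-dependent time series, with $m=m(n)$, condition (5.3) is equivalent to

$$m\log(em/\ell_n)=o(\sqrt{n\ell_n}).$$

When $\ell_n$ is of order $m$, this is the condition $m/n\to0$ of Einmahl & Ruymgaart (1998). When $\ell_n=o(m)$, Theorem 5.1 gives tightness in the situation of their Remark 2.2, subject to continuity of the $F_n$, (5.1) and (5.3).

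## 6 Some applications

*A. Counts on graphs of bounded degree.* Let the $X_{n,i}$ be integer valued and uniformly bounded, and let the degrees be bounded. No further assumption is made on the graphs, which may for instance be expanders. Nor need the variables be local functions of independent ones; Holroyd & Liggett (2016) give natural finitely dependent processes that are not of this form.

Then $(S_n-\mathbf ES_n)/\sigma_n$ is asymptotically standard normal *if and only if* $\sigma_n\to\infty$. In that case the Kolmogorov distance is of exact order $1/\sigma_n$, however slowly $\sigma_n$ grows relative to the number of terms. The upper bound is Theorem 3.1. For the lower bound and the necessity, note that by Chebyshev's inequality $S_n$ has an atom of mass at least $3/\{4(4\sigma_n+1)\}$.

*B. Random fields.* Let $V$ be any finite subset of $\mathbb Z^d$. Let the field be $m$-dependent, in the sense that subfamilies at distance more than $m$ in the maximum norm are independent. Then we can take $D=(2m+1)^d$ and $D_3=(6m+1)^d$, so that $K\le3^dD$.

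If $|X_i|\le M$, the error in the normal approximation is at most $C3^d(2m+1)^dM/\sigma$. Stationarity is not needed, and neither is a lower bound for $\sigma^2/|V|$. For fixed $d$ this order is attained by a field that is constant on the cubes of a partition with side $m+1$, with independent Bernoulli values.

*C. Pairwise independent samples.* Let the variables in each row be pairwise independent, with a fixed continuous c.d.f. $F$. Then (5.1) and (5.2) hold with $\ell_n=1$ and $\Gamma(s,t)=F(s\wedge t)-F(s)F(t)$.

At a point $t$ with $0<F(t)<1$, Theorem 3.1 gives the rate $D_n\log(eD_n)/\sqrt n$, where the bound $ND^2/\sigma^3$ gives $D_n^2/\sqrt n$. By Theorem 5.1, Donsker's theorem and Kolmogorov's limit law remain valid for arbitrary dependency graphs with

$$D_n=o\big(\sqrt n/\log^2n\big).$$

The order $\sqrt n$ cannot be reached. To see this, take $D=2^k-1$ and $n=D(D+1)$, and form $D+1$ independent blocks. In each block take the $D$ nonempty products of $k$ independent symmetric signs, and multiply each product by its own independent uniform $(0,1)$ variable. The resulting variables are pairwise independent and uniform on $(-1,1)$.

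The signs in a block add up to $D$ with probability $1/(D+1)$, and to $-1$ otherwise. Hence, as $k\to\infty$, $-2\,\mathcal G_n(0)$ converges in distribution to $P-1$, where $P$ is Poisson with mean 1.

## References

[1] P. Baldi and Y. Rinott (1989). On normal approximations of distributions in terms of dependency graphs. *Ann. Probab.* **17**, 1646–1650.

[2] Z.-J. Cai, Q.-M. Shao and Z.-S. Zhang (2026). Refined Berry–Esseen bounds under local dependence. arXiv:2602.02217.

[3] L.H.Y. Chen and Q.-M. Shao (2004). Normal approximation under local dependence. *Ann. Probab.* **32**, 1985–2028.

[4] T.-C. Dinh, S. Ghosh, H.-S. Tran and M.-H. Tran (2021). Gaussian fluctuations for spin systems and point processes: near-optimal rates via quantitative Marcinkiewicz's theorem. arXiv:2107.08469.

[5] J.H.J. Einmahl (1987). *Multivariate Empirical Processes.* CWI Tract **32**, Amsterdam.

[6] J.H.J. Einmahl and F.H. Ruymgaart (1998). Some results for empirical processes of locally dependent time series. Memorandum COSOR 98-01, Eindhoven University of Technology.

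[7] V. Féray, P.-L. Méliot and A. Nikeghbali (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations.* Springer, Cham.

[8] W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[9] A.E. Holroyd and T.M. Liggett (2016). Finitely dependent coloring. *Forum Math. Pi* **4**, e9.

[10] M. Janisch (2026). A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

[11] S. Janson (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* **16**, 305–312.

[12] S. Janson (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24**, 234–248.

[13] S. Janson (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

[14] M. Michelen and J. Sahasrabudhe (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

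[15] Y. Rinott (1994). On normal approximation rates for certain sums of dependent random variables. *J. Comput. Appl. Math.* **55**, 135–143.

[16] L. Saulis and V.A. Statulevičius (1991). *Limit Theorems for Large Deviations.* Kluwer, Dordrecht.

[17] A.W. van der Vaart and J.A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
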